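# The Optimal Class of Values for Coercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For upper hemicontinuous pseudomonotone operators on a reflexive Banach space, coercivity is known to be equivalent to the set of strong solutions being non-empty and bounded, provided the values are weakly compact and convex. We determine how far this proviso can be relaxed. It suffices that each value be a closed convex set lying at positive distance from every closed convex set that it misses. In dimension at least two, every other non-empty set is, after a translation, the value at one point of an otherwise single-valued counterexample. In $\mathbb{R}^n$, we show that a published equivalence of coercivity conditions for merely convex values is false, and that it holds precisely on the domains which are bounded or of dimension at most two. Under upper semicontinuity, arbitrary contractible values can be allowed in $\mathbb{R}^n$ precisely when the domain is boundedly polyhedral.

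**Key words:** Variational inequalities, coercivity, pseudomonotonicity, strong solutions, continuous convex sets.

# 1 Introduction

An existence theorem for a multivalued variational inequality normally controls two things: the behaviour of the operator far away, through a coercivity condition, and the shape of its individual values. For pseudomonotone operators the first is well understood. Crouzeix [3] found a condition which is necessary and sufficient for the strong solutions to form a non-empty compact subset of $\mathbb{R}^n$. Daniilidis and Hadjisavvas [4] weakened his upper semicontinuity to upper hemicontinuity and obtained a version for reflexive spaces. Both results assume (weakly) compact convex values, and so do later works such as [1], [2], [8], [10]. Two relaxations are close to our subject. Saigal [13] allowed compact contractible values for upper semicontinuous operators in $\mathbb{R}^n$, and [4, Theorem 8(iv)] asserts that the usual coercivity conditions remain equivalent in $\mathbb{R}^n$ when the values are only convex.

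Here we find the exact limit of such relaxations. In a reflexive space of dimension at least two, there is a largest translation-invariant class of values, containing the singletons, for which the characterization in [4] is true (Corollary 6). In $\mathbb{R}^n$ it consists of the continuous convex sets of Gale and Klee [6]; thus solid paraboloids are allowed, while half-lines, open balls and circular arcs are not. The main step is to build a counterexample around an arbitrary set outside this class (Theorem 5). We then fix the domain instead of the values. We disprove [4, Theorem 8(iv)] and identify the domains on which it is valid (Example 8, Theorem 9). Finally, we show that Crouzeix's theorem extends to all contractible values, neither closed nor bounded in general, if and only if the domain is boundedly polyhedral (Theorem 13).

# 2 Values of the operator and existence of strong solutions

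Throughout, $X$ is a real reflexive Banach space, $K\subseteq X$ is non-empty, closed and convex, and $T$ assigns to each $x\in K$ a non-empty set $T(x)\subseteq X^*$. The duality pairing is written $(x^*,x)$. We call $T$ *upper semicontinuous* if $\{x\in K: T(x)\subseteq W\}$ is open in $K$ for every $w^*$-open set $W$, and *upper hemicontinuous* if it is upper semicontinuous on every segment in $K$. It is *pseudomonotone* if

$$(x^*,y-x)\ge 0\ \Rightarrow\ (y^*,y-x)\ge 0 \tag{1}$$

whenever $x^*\in T(x)$ and $y^*\in T(y)$. For $E\subseteq X$ put $\operatorname{cone}E=\mathbb{R}_+E$, where $\mathbb{R}_+=[0,\infty)$, and $E^+=\{p\in X^*:(p,y)\ge0\ \forall y\in E\}$. The sets of solutions, strong solutions and dual solutions are

$$\begin{aligned}
S&=\{x\in K:\ \forall y\in K,\ \exists x^*\in T(x):\ (x^*,y-x)\ge0\},\\
S_{str}&=\{x\in K:\ T(x)\cap (K-x)^+\neq\emptyset\},\\
S_D&=\{x\in K:\ \forall y\in K,\ \forall y^*\in T(y):\ (y^*,y-x)\ge0\}.
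\end{aligned}$$

Note that $S_{str}\subseteq S$ and that $S_D$ is closed and convex. Each of the coercivity conditions of [4] asks for a weakly compact convex set $A\subseteq K$ such that every $x\in K\setminus A$ satisfies, respectively,

$$\forall x^*\in T(x),\ \exists y\in A:\ (x^*,x-y)>0, \tag{C1}$$

$$\exists y\in A,\ \forall x^*\in T(x):\ (x^*,x-y)>0, \tag{C2}$$

$$\exists y\in A,\ \exists y^*\in T(y):\ (y^*,x-y)>0. \tag{C3}$$

Clearly (C2) implies (C1), and (C1) forces $S_{str}\subseteq A$. We shall use the following consequence of [4, Proposition 1, Theorems 4 and 5], which needs no hypothesis on the values.

**Theorem 1** ([4]) *If $T$ is upper hemicontinuous and pseudomonotone, then $S=S_D$, and each of (C2), (C3) holds if and only if $S$ is non-empty and bounded.*

We say that a non-empty set $C\subseteq X^*$ has the *separation property* (SP) if it is closed and convex, and $\operatorname{dist}(C,D)>0$ for every non-empty closed convex set $D\subseteq X^*$ disjoint from $C$. Such sets were studied by Gale and Klee [6] in $\mathbb{R}^n$ and, in terms of slice-continuity, by Ernst, Théra and Zălinescu [5] in reflexive spaces. The next lemma is a variant of their characterizations, proved here in the form that we need.

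Let $\sigma_C(y)=\sup_{c\in C}(c,y)$ and $\operatorname{bar}C=\{y\in X:\sigma_C(y)<\infty\}$. For closed convex $C$, let $C_\infty=\{u:C+\mathbb{R}_+u\subseteq C\}$. Since $\sigma_C$ is convex and lower semicontinuous on a Banach space, the algebraic interior of the convex cone $\operatorname{bar}C$ equals its interior, and $\sigma_C$ is continuous there.

**Lemma 2** *A non-empty closed convex set $C\subseteq X^*$ has (SP) if and only if*

*(a) $\operatorname{bar}C\setminus\{0\}$ is open, and*

*(b) $C-\mathbb{R}_+u=X^*$ for every $u\in C_\infty\setminus\{0\}$.*

**Proof:** Assume (a) and (b). We may suppose $C\ne X^*$, so that $\operatorname{bar}C$ contains some $y_1\neq0$. By (a), $\sigma_C\le M$ on a closed ball of radius $r>0$ around $y_1$, that is,

$$r\|c\|\le M-(c,y_1),\quad \forall c\in C. \tag{2}$$

Let $D$ be closed and convex, and let $c_n\in C$, $d_n\in D$ satisfy $\|c_n-d_n\|\to0$. If $(c_n)$ has a bounded subsequence, a weak cluster point of that subsequence lies in $C\cap D$. Otherwise a subsequence of $c_n/\|c_n\|$ converges weakly to some $u\in C_\infty\cap D_\infty$, and $u\ne0$ by (2). By (b), the half-line $d_1+\mathbb{R}_+u\subseteq D$ meets $C$. This proves (SP).

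Suppose that (a) fails. Then there are $y_0\in\operatorname{bar}C\setminus\{0\}$ and $z\in X$ with $y_0+\varepsilon z\notin\operatorname{bar}C$ for all $\varepsilon>0$. These two vectors are linearly independent, and since $\operatorname{bar}C$ is a convex cone containing $y_0$,

$$\sigma_C(ay_0+bz)=+\infty,\quad\forall a\ge0,\ \forall b>0. \tag{3}$$

The closed convex set $D=\{p:(p,z)>0,\ (p,y_0)\ge\sigma_C(y_0)+1/(p,z)\}$ misses $C$. If its distance from $C$ were positive, some $y\in X$ would satisfy $\sigma_C(y)<\inf_{p\in D}(p,y)$. Being bounded below on $D$, this $y$ has the form $ay_0+bz$ with $a,b\ge0$, and (3) gives $b=0$. But then the infimum equals $a\sigma_C(y_0)=\sigma_C(y)$. So (SP) fails.

Suppose that (b) fails for $u$. Then $E=C-\mathbb{R}_+u=C+\mathbb{R}u$ is a proper convex subset of $X^*$. If there is $p\in\overline E\setminus E$, take $D=p+\mathbb{R}u$. If $E$ is closed, following a segment from $E$ to its complement yields $c\in C$ and $w\notin\mathbb{R}u$ such that $c+tw\notin E$ for all $t>0$; take $D=\{c+su+tw:s>0,\ t\ge1/s\}$. In both cases $D$ is closed, convex, disjoint from $C$ and at distance zero from it. ■

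Bounded closed convex sets have (SP), and so does the paraboloid $\{(s,z):s\ge\|z\|^2\}$ in $\mathbb{R}\times\ell_2$. In $\mathbb{R}^n$, condition (a) says that $\sigma_C$ is continuous on the unit sphere as an extended real function, which is the definition of a continuous set in [6]. There (b) follows from (a). Indeed, if $u\in C_\infty\setminus\{0\}$, then $u$ is non-positive, hence negative, on the open set $\operatorname{bar}C\setminus\{0\}$. So the convex set $C+\mathbb{R}u$ lies in no half-space and must be $\mathbb{R}^n$.

**Proposition 3** *If all values of $T$ have (SP), then $S=S_{str}$, and (C1) is equivalent to (C2).*

**Proof:** Let $C$ have (SP), and let $E\subseteq X$ be a convex set containing $0$ with $C\cap E^+=\emptyset$. Strong separation of $C$ from the cone $E^+$ gives $y_0\in X$ which is non-negative on $E^+$ and satisfies $\sigma_C(y_0)<0$. By the bipolar theorem $y_0\in\overline{\operatorname{cone}E}$, and by Lemma 2(a), $\sigma_C$ is continuous at $y_0$. Hence $\sigma_C(y)<0$ for some $y\in E$.

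With $C=T(x)$ and $E=K-x$, this shows that $x\notin S_{str}$ implies $x\notin S$. With $C=T(x)$ and $E=\operatorname{cone}(A-x)$, it shows that (C1) implies (C2). ■

Our counterexamples all have a single exceptional value, placed at the origin. The second part of the next lemma produces the remaining values.

**Lemma 4** *Let $0\in K$, and let $C\subseteq X^*$ be a non-empty set with $C\cap K^+=\emptyset$.*

*(i) Let $t:K\setminus\{0\}\to X^*$ be pseudomonotone, with $(t(x),x)>0$ for all $x\ne0$. Put $T(0)=C$ and $T(x)=\{t(x)\}$ for $x\neq0$. Then $T$ is pseudomonotone, (C2) holds with $A=\{0\}$, and $S_{str}=\emptyset$.*

*(ii) Suppose that $C$ is convex and contains a sequence $(c_n)_{n\ge1}$ such that*

$$\forall x\in K\setminus\{0\},\ \exists n:\ (c_n,x)>0. \tag{4}$$

*Then there is a norm-continuous map $t$ as in (i) with values in $C$. The resulting operator $T$ is upper semicontinuous.*

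**Proof:** (i) If $x=0\neq y$, the conclusion of (1) is true. If $x\ne0=y$, its premise is false. Hence $T$ is pseudomonotone. The inequality $(t(x),x)>0$ gives (C2) with $A=\{0\}$, so $S_{str}\subseteq\{0\}$. Since $C\cap K^+=\emptyset$, the origin is not a strong solution.

(ii) Put $g_n=c_n/(n(1+\|c_n\|))$ and

$$\Phi(x)=\sum_{n\ge1}\big(\max\{(g_n,x)-1,\,0\}\big)^2 .$$

As $\|g_n\|<1/n$, only finitely many terms are non-zero on any bounded set. Thus $\Phi$ is convex and of class $C^1$, and it vanishes on the unit ball. The Minkowski functional $\mu$ of $\{\Phi\le1\}$ is therefore continuous.

For $x\in K\setminus\{0\}$, condition (4) gives $\Phi(sx)\to\infty$ as $s\to\infty$. So $\mu(x)>0$, and $\pi(x)=x/\mu(x)$ satisfies $\Phi(\pi(x))=1$. Differentiating term by term,

$$\nabla\Phi(\pi(x))=\sum_n w_n(x)c_n,$$

where the $w_n$ are continuous and non-negative, locally only finitely many are non-zero, and they have no common zero. Hence $t(x)=\nabla\Phi(\pi(x))/\sum_n w_n(x)$ is norm-continuous. It is a finite convex combination of the $c_n$, so it lies in $C$.

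By convexity, $(\nabla\Phi(\pi(x)),z-\pi(x))\le\Phi(z)-1$ for all $z$. The choice $z=0$ shows that $a(x):=(t(x),\pi(x))>0$, and so $(t(x),x)>0$. The choice $z=\pi(y)$ shows that $(t(x),\pi(y))\le a(x)$. Consequently

$$(t(x),y-x)\le a(x)\,(\mu(y)-\mu(x)),\quad\forall x,y\in K\setminus\{0\}. \tag{5}$$

If $(t(x),y-x)\ge0$, then $\mu(y)\ge\mu(x)$, and (5) with $x,y$ interchanged gives $(t(y),y-x)\ge0$. Thus $t$ is pseudomonotone. Finally, $T$ is upper semicontinuous at $0$ because $T(K)\subseteq T(0)$, and elsewhere because $t$ is continuous. ■

We can now show that no set without (SP) may be admitted.

**Theorem 5** *Let $\dim X\ge2$, and let $C$ be any non-empty subset of $X^*$ which does not have (SP). Then there are an unbounded closed convex set $K\ni0$ and an upper hemicontinuous pseudomonotone operator $T$ on $K$ such that:*

*(i) $T(0)$ is a translate of $C$, and $T$ is single-valued and norm-continuous on $K\setminus\{0\}$;*

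*(ii) (C1), (C2) and (C3) hold and $S=\{0\}$, but $S_{str}=\emptyset$.*

*If $C$ is not convex, one can take $K=X$. If $C$ is convex, one can take $T$ upper semicontinuous.*

**Proof:** It suffices to construct an upper hemicontinuous operator as in Lemma 4(i), with $t$ norm-continuous, for some translate $C'$ of $C$. Assertion (ii) then follows from that lemma and Theorem 1. By Lemma 2, the following three cases are exhaustive.

*Case 1: $C$ is not convex.* We can choose $C'$ so that $0\notin C'$, while $u\in C'$ and $-\beta u\in C'$ for some $u\ne0$ and $\beta>0$. Take $K=X$, so that $K^+=\{0\}$. A reflexive space has an equivalent norm which is Fréchet differentiable off the origin [15]. Its square $N$ is convex and of class $C^1$, with $\nabla N(0)=0$. Define

$$\rho(x)=\sqrt{\big((u,x)+N(x)\big)^2+N(x)^2},\qquad f=\rho+2N .$$

The function $(s,r)\mapsto\sqrt{(s+r)^2+r^2}+2r$ is convex. It is also increasing in $r$, because its first term is $\sqrt2$-Lipschitz in $r$. Hence $f$ is convex. Moreover $f(0)=0$, and off the origin $f$ is positive and of class $C^1$, with

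$$\nabla f=\theta u+\Big(\theta+\frac N\rho+2\Big)\nabla N,\qquad \theta(x)=\frac{(u,x)+N(x)}{\rho(x)}\in[-1,1].$$

Fix $x\ne0$ and let $s\downarrow0$. Then $\theta(sx)$ tends to $1$, $-1$ or $1/\sqrt2$, according as $(u,x)$ is positive, negative or zero. The term containing $\nabla N$ tends to $0$, since its coefficient is bounded.

Choose a continuous $h:[-1,1]\to(0,\infty)$ with $h(1)=1$, $h(-1)=\beta$ and $h(1/\sqrt2)=\sqrt2$, and put $t(x)=h(\theta(x))\nabla f(x)$. As a positive multiple of a monotone map, $t$ is pseudomonotone. Also $(t(x),x)\ge h(\theta(x))f(x)>0$. Along each half-line issuing from the origin, $t(sx)$ converges in norm to $u$ or to $-\beta u$ as $s\downarrow0$. Both points belong to $C'$, so $T$ is upper hemicontinuous.

*Case 2: $C$ is closed and convex, and (a) fails.* Take $y_0,z$ as in (3), and choose $C'$ with $\sigma_{C'}(y_0)<0$. Let

$$K=\{ay_0+bz:\ a\ge0,\ b\ge a^2\}.$$

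Since $y_0\in\overline{\operatorname{cone}K}$, we have $C'\cap K^+=\emptyset$. Relation (3) is unaffected by translation, so the open sets $\{x:(c,x)>0\}$, $c\in C'$, cover $K\setminus\{0\}$. This set lies in a plane, so countably many of them cover it. Now apply Lemma 4(ii).

*Case 3: $C$ is convex, and either it is not closed, or it is closed and (b) fails.* We claim that there are a translate $C'$, a vector $u\ne0$, points $c_n\in C'$ and numbers $\lambda_n>0$ such that

$$C'\cap\mathbb{R}_+u=\emptyset\quad\text{and}\quad\|\lambda_nc_n-u\|\to0. \tag{6}$$

If $C$ is closed, take $u\in C_\infty\setminus\{0\}$ and $p\notin C-\mathbb{R}_+u$. Then (6) holds with $C'=C-p$, $\lambda_n=1/n$ and $c_n=c+nu$, for any $c\in C'$.

If $C$ is not closed, fix $p\in\overline C\setminus C$. For $v\ne0$, the set $I_v=\{s\in\mathbb{R}:p+sv\in C\}$ is a possibly empty interval not containing $0$. Suppose first that $0\notin\overline{I_v}$ for some $v$. Then a suitable non-zero multiple $u$ of $v$ has $I_u\subseteq(-\infty,-1)$. The set $C'=C-p+u$ misses $\mathbb{R}_+u$ and has $u$ in its closure, which gives (6).

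Suppose next that $0\in\overline{I_v}$ for all $v\neq0$. Put $C'=C-p$ and $Q=\bigcup_{\lambda>0}\lambda C'$. For every $v\ne0$, exactly one of $v,-v$ lies in $Q$. Thus $X^*\setminus\{0\}$ is the disjoint union of $Q$ and $-Q$. It is connected, because $\dim X\ge2$, so $Q$ is not relatively closed in it. Any non-zero $u\in\overline Q\setminus Q$ satisfies (6). The claim is proved.

Now choose $e\in X$ with $(u,e)=1$, and let

$$K=\{x\in X:\ (u,x)\ge\|x-(u,x)e\|^2\}.$$

This set is closed and convex, it contains $\mathbb{R}_+e$, and $\operatorname{cone}K=\{x:(u,x)>0\}\cup\{0\}$. Hence $K^+=\mathbb{R}_+u$, which misses $C'$. For $x\in K\setminus\{0\}$ we have $\lambda_n(c_n,x)\to(u,x)>0$, so (4) holds. Lemma 4(ii) completes the proof. ■

Theorem 1, Proposition 3 and Theorem 5 together give the optimal form of [4, Corollary 6].

**Corollary 6** *Let $\dim X\ge2$, and let $\mathcal C$ be a translation-invariant family of non-empty subsets of $X^*$ which contains the singletons. The following are equivalent:*

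*(i) For every $K$ and every upper hemicontinuous pseudomonotone operator on $K$ with values in $\mathcal C$, each of (C1), (C2), (C3) holds if and only if $S_{str}$ is non-empty and bounded.*

*(ii) Every member of $\mathcal C$ has (SP).*

For convex values without (SP), condition (C1) still has an exact meaning. The passage from a truncated domain to $K$ in the proof below is the usual one (compare [2]).

**Proposition 7** *Let $T$ be upper hemicontinuous and pseudomonotone, with convex values. Then (C1) holds if and only if $S$ is non-empty and the possibly empty set $S_{str}$ is bounded.*

**Proof:** Write $K_R=\{x\in K:\|x\|\le R\}$. Suppose that $x_0\in S=S_D$, and that $S_{str}\subseteq K_R$ with $R>\|x_0\|$. Let $x\in K\setminus K_R$ and $x^*\in T(x)$. Then $(x^*,x-z)>0$ for some $z\in K$, while $(x^*,x-x_0)\ge0$. For small $s>0$, the point $y=x_0+s(z-x_0)$ lies in $K_R$ and satisfies $(x^*,x-y)>0$. This is (C1) with $A=K_R$.

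Conversely, let (C1) hold. Then $S_{str}\subseteq A$ is bounded. Take $R>\sup_{y\in A}\|y\|$. By Theorem 1, the restriction of $T$ to $K_R$ has a solution $x$. There is $y\in A$ such that

$$(x^*,x-y)\ge0,\quad\forall x^*\in T(x). \tag{7}$$

Indeed, if $x\in A$ we take $y=x$. Otherwise Sion's minimax theorem [14] gives

$$\max_{y\in A}\inf_{x^*\in T(x)}(x^*,x-y)=\inf_{x^*\in T(x)}\max_{y\in A}(x^*,x-y)\ge0. \tag{8}$$

Given $z\in K$, choose $s\in(0,1)$ with $y+s(z-y)\in K_R$. Some $x^*\in T(x)$ satisfies $(1-s)(x^*,y-x)+s(x^*,z-x)\ge0$, and (7) yields $(x^*,z-x)\ge0$. Hence $x\in S$. ■

# 3 Admissible domains in finite dimensions

Now let $X=\mathbb{R}^n$, with the Euclidean norm. Crouzeix's condition [3] is

$$\{d\in K_\infty:\ (x^*,d)\le0\ \ \forall x^*\in T(K)\}=\{0\}. \tag{CR}$$

For upper hemicontinuous pseudomonotone operators it is equivalent to (C2) and to (C3) [4, Theorem 8(iii)].

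According to [4, Remark 3 and Theorem 8(iv)], (C1) joins this list as soon as the values are convex. The argument rests on the minimax equality in (8). However, when $T(x)$ is not compact, the infimum on its right-hand side may be zero. This does not affect the results of [4] that we have used, nor those stated there for compact values. The assertion itself is false, even for upper semicontinuous operators with closed values.

**Example 8** Let $K=\{x\in\mathbb{R}^3:x_1\ge x_2^2\}$. If $x_1>0$, let $\varepsilon(x)$ be the unique positive root of $\varepsilon^2=x_1+\varepsilon x_2$. If $x_1=0$, let $\varepsilon(x)=0$. Define

$$T(x)=\begin{cases}\{(1/\varepsilon(x),\,1,\,0)\}&\text{if }x_1>0,\\ \{(\lambda,1,0):\lambda\ge0\}&\text{if }x_1=0.\end{cases}$$

The values are closed and convex. The operator is continuous where $x_1>0$, and $T(K)\subseteq T(x)$ where $x_1=0$, so it is upper semicontinuous.

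If $x_1>0$, $x^*\in T(x)$ and $y\in K$, then

$$\varepsilon(x)\,(x^*,y-x)=y_1+\varepsilon(x)y_2-\varepsilon(x)^2,$$

which has the sign of $\varepsilon(y)-\varepsilon(x)$. This proves (1) unless $x_1=y_1=0$, in which case both pairings in (1) vanish.

Condition (C1) holds with $A=\{y\in K:y_1\le1,\ y_3=0\}$. If $x_1>0$, take $y=0$. If $x_1=0$ and $x^*=(\lambda,1,0)$, take $y=(\delta^2,-\delta,0)$, for which $(x^*,x-y)=\delta-\lambda\delta^2>0$ when $\delta>0$ is small. On the other hand, $d=(0,0,1)$ violates (CR). Hence (C2) and (C3) fail too.

The next theorem lists all the domains on which the assertion is correct.

**Theorem 9** *Let $K\subseteq\mathbb{R}^n$ be non-empty, closed and convex.*

*(i) If $K$ is bounded or $\dim K\le2$, then (C1), (C2), (C3) and (CR) are equivalent for every upper hemicontinuous pseudomonotone operator on $K$ with convex values.*

*(ii) If $K$ is unbounded and $\dim K\ge3$, there is an upper hemicontinuous monotone operator on $K$, with bounded convex values, which satisfies (C1) and none of (C2), (C3), (CR).*

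**Proof:** (i) Assume (C1). By Proposition 7, $S\neq\emptyset$, so by Theorem 1 it is enough to show that $S$ is bounded. This is clear if $K$ is bounded. Let $\dim K\le2$, and suppose that the closed convex set $S=S_D$ is unbounded. Then it contains a half-line $x_0+\mathbb{R}_+d$, $d\ne0$.

Fix $x=x_0+sd$ with $s>0$. Since $x_0$ and $x+d$ belong to $S_D$, we have $(x^*,d)=0$ for all $x^*\in T(x)$. Choose $w$ with $K-x\subseteq\operatorname{span}\{d,w\}$, and consider the interval $I=\{(x^*,w):x^*\in T(x)\}$. If $0\in I$, some element of $T(x)$ vanishes on $K-x$, so $x\in S_{str}$. If $0\notin I$, then for each $y\in K$ the sign of $(x^*,y-x)$ is the same for all $x^*\in T(x)$, so $x\in S$ again gives $x\in S_{str}$. Thus $S_{str}$ is unbounded, contrary to (C1).

(ii) On $\mathbb{R}^2$ consider the convex function

$$f(z)=z_1+\|z\|+\max\{z_2+\|z\|^2,\,0\}+\|z\|^2,$$

and put $M(z)=\partial f(z)\setminus\{0\}$. Since $f(z)>f(0)=0$ for $z\ne0$, the monotone operator $M$ agrees with $\partial f$ off the origin. We have $f'(0;z)=z_1+\|z\|+\max\{z_2,0\}$, so

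$$\partial f(0)=\{p:\|p-(1,0)\|\le1\}+\big(\{0\}\times[0,1]\big).$$

The origin is an endpoint of the face $\{0\}\times[0,1]$ of this set, hence an extreme point. So $M(0)$ is convex.

We check that $M$ is upper hemicontinuous. The operator $\partial f$ is upper semicontinuous and locally bounded, with closed graph. It therefore suffices to show, for each $z\ne0$, that $0$ is not a limit of points $p_k\in\partial f(s_kz)$ with $s_k\downarrow0$. Any such limit $p$ satisfies $(p,z)\ge f'(0;z)$, which is positive unless $z$ is a positive multiple of $(-1,0)$. On that half-line $f$ is differentiable, and $\nabla f(-s,0)=(-4s,1)\to(0,1)$.

Now take $x_0$ in the relative interior of $K$ and $d\in K_\infty\setminus\{0\}$. As $\dim K\ge3$, there is a linear map $L:\mathbb{R}^n\to\mathbb{R}^2$ such that $Ld=0$ and $L(K-x_0)$ is a neighbourhood of $0$. The operator

$$T(x)=L^{\top}M\big(L(x-x_0)\big)$$

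is monotone and upper hemicontinuous, with bounded convex values. Since $(p,z)\ge f(z)\ge0$ for $p\in M(z)$, the half-line $x_0+\mathbb{R}_+d$ lies in $S_D=S$. Hence (C2), (C3) and (CR) fail.

Finally, let $x\in K$, $z=L(x-x_0)$ and $p\in M(z)$. If $z\ne0$, then $(L^\top p,x_0-x)\le-f(z)<0$. If $z=0$, then the non-zero vector $p$ is negative somewhere on the neighbourhood $L(K-x)=L(K-x_0)$ of $0$. Thus $S_{str}=\emptyset$, and (C1) holds by Proposition 7. ■

We return to upper semicontinuity, the hypothesis of [3]. By Example 8, it does not by itself make compactness of the values superfluous. We shall see that it does so exactly when $K$ is *boundedly polyhedral*, meaning that its non-empty intersections with polytopes are polytopes.

The next lemma is a standard fact of shape theory. We give the argument because our sets need not be closed.

**Lemma 10** *Let $C\subseteq\mathbb{R}^n$ be contractible and let $W\supseteq C$ be open. Then there is an open set $V$, with $C\subseteq V\subseteq W$, whose inclusion into $W$ is null-homotopic.*

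**Proof:** Let $H:C\times[0,1]\to C$ be continuous, with $H(c,0)=c$ and $H(c,1)=c_0$. For each $c\in C$, choose $\varepsilon_c>0$ such that the open balls $B(H(c,s),\varepsilon_c)$, $0\le s\le1$, lie in $W$. Then choose $r_c\in(0,\varepsilon_c)$ such that $\|H(c',s)-H(c,s)\|<\varepsilon_c$ for all $s$ and all $c'\in C\cap B(c,2r_c)$.

Let $V=\bigcup_cB(c,r_c)$, let $(\varphi_c)$ be a locally finite partition of unity on $V$ subordinate to these balls, and put $G(v,s)=\sum_c\varphi_c(v)H(c,s)$. Given $v$, pick among the finitely many $c$ with $\varphi_c(v)>0$ one for which $r_c$ is largest. The others lie in $B(c,2r_c)$, so $G(v,s)\in B(H(c,s),\varepsilon_c)\subseteq W$. In particular, $v$ and $G(v,0)$ both lie in $B(c,\varepsilon_c)\subseteq W$. The linear homotopy from $v$ to $G(v,0)$, followed by $G$, contracts $V$ to $c_0$ within $W$. ■

For compact values the following proposition is due to Saigal [13]. Its proof adapts the known method of approximating a multivalued map skeleton by skeleton (see [7], [12]). Polyhedrality replaces the passage to the limit for which compactness is normally used.

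**Proposition 11** *Every upper semicontinuous operator $T$ with contractible values on a non-empty polytope $P\subseteq\mathbb{R}^n$ has a strong solution.*

**Proof:** For $z\in P$ close to $x\in P$, the constraints active at $z$ are among those active at $x$. Hence

$$(P-z)^+\subseteq(P-x)^+\quad\text{for all }z\in P\text{ near }x. \tag{9}$$

By a *box* we mean a pair $(U,W)$, with $U$ open in $P$ and $W$ open in $\mathbb{R}^n$, such that $T(U)\subseteq W$. By a *cover* we mean a finite family of boxes whose first components cover $P$. Let $m=\dim P$, and suppose that there is no strong solution. Then the open set $\mathbb{R}^n\setminus(P-x)^+$ contains $T(x)$ for each $x$. By (9), upper semicontinuity and compactness of $P$, there is a cover $\mathcal B_m$ such that

$$W\cap(P-z)^+=\emptyset,\quad\forall (U,W)\in\mathcal B_m,\ \forall z\in U. \tag{10}$$

We construct covers $\mathcal B_{m-1},\dots,\mathcal B_0$ and numbers $\delta_m,\dots,\delta_1>0$ with the following property.

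$(*)$ For each non-empty $\Delta\subseteq P$ of diameter less than $\delta_j$, there are $(U,W)\in\mathcal B_j$ and a set $V\subseteq W$, null-homotopic in $W$, such that $\Delta\subseteq U$, and $W'\subseteq V$ for every $(U',W')\in\mathcal B_{j-1}$ with $U'\cap\Delta\ne\emptyset$.

Given $\mathcal B_j$, Lemma 10 and upper semicontinuity provide a cover $\{(O_i,V_i)\}$ such that, for each $i$, some $(U,W)\in\mathcal B_j$ has $O_i\subseteq U$ and $V_i\subseteq W$ null-homotopic in $W$. Choose $\delta_j$ so that every subset of $P$ of diameter at most $3\delta_j$ lies in some $O_i$. For $x\in P$ put $W'_x=\bigcap\{V_i:x\in O_i\}$, and choose an open neighbourhood $U'_x$ of $x$ in $P$, of diameter less than $\delta_j$, with $T(U'_x)\subseteq W'_x$. Let $\mathcal B_{j-1}$ be a cover consisting of such boxes. A set $\Delta$ as in $(*)$, together with all the $U'_x$ that meet it, lies in a single $O_i$. For these $x$ we get $x\in O_i$, hence $W'_x\subseteq V_i$. This proves $(*)$.

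Triangulate $P$ with mesh smaller than every $\delta_j$. We define a continuous map $g:P\to\mathbb{R}^n$ on successive skeleta, so that each $j$-simplex $\Delta$ satisfies $\Delta\subseteq U$ and $g(\Delta)\subseteq W$ for some $(U,W)\in\mathcal B_j$. At a vertex $v$, take any $g(v)\in T(v)$. For a $j$-simplex $\Delta$ with $j\ge1$, take $U,W,V$ from $(*)$. By the induction hypothesis, $g$ maps each facet of $\Delta$ into $V$. Since $V$ is null-homotopic in $W$, the map $g$ extends from the boundary of $\Delta$ to a map $\Delta\to W$.

Every point of $P$ lies in an $m$-simplex, so (10) gives $g(z)\notin(P-z)^+$ for all $z\in P$. This contradicts the Hartman–Stampacchia theorem [9], by which the variational inequality of a continuous map on a non-empty compact convex subset of $\mathbb{R}^n$ has a solution. ■

We also need a result of Klee [11], for which we supply a short argument.

**Lemma 12** *If $\operatorname{cone}(K-x)$ is closed for every $x\in K$, then $K$ is boundedly polyhedral.*

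**Proof:** We use induction on $\dim K$, the case of a point being trivial. Fix a point of $K$, say $0$, and let $D=\operatorname{cone}K$. If $v\in D$ and $2sv\in K$ with $s>0$, then $\operatorname{cone}(D-v)=D+\mathbb{R}v=\operatorname{cone}(K-sv)$. Thus $D$ satisfies the hypothesis, and so do its sections by affine subspaces.

Unless $D$ is a subspace, it is the sum of a subspace and the cone over a compact section of smaller dimension, and that section is a polytope by induction. In either case $D$ is generated by finitely many vectors, which may be taken in $K$. By Carathéodory's theorem, their convex hull with $0$ is a neighbourhood of $0$ in $D$. So $K$ coincides near each of its points with a polyhedron. By compactness, its intersection with a polytope is a convex finite union of polytopes, hence a polytope. ■

**Theorem 13** *For a non-empty closed convex set $K\subseteq\mathbb{R}^n$, the following are equivalent:*

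*(i) $K$ is boundedly polyhedral.*

*(ii) For every upper semicontinuous pseudomonotone operator on $K$ with contractible values, $S=S_{str}$, and each of (C1), (C2), (C3), (CR) holds if and only if $S_{str}$ is non-empty and compact.*

*(iii) Every upper semicontinuous pseudomonotone operator on $K$ with closed convex values which satisfies (CR) has a strong solution.*

**Proof:** (i)$\Rightarrow$(ii). Relation (9) is local, so it holds for $K$. If $x\in K\setminus S_{str}$, then for $z$ near $x$ the set $T(z)$ misses the closed cone $(K-x)^+$, and hence misses $(K-z)^+$. So $S_{str}$ is closed. Since $S=S_D$ is convex, the equality $S=S_{str}$ will follow once every relative interior point of $S$ is shown to be a strong solution.

We may assume that this point is $0$. Let $Y=\operatorname{span}S$ and $P=K\cap Y^\perp\cap[-1,1]^n$. Proposition 11 gives $x\in P$ and $x^*\in T(x)\cap(P-x)^+$. As $0\in P$ and $S=S_D$, we have

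$$(x^*,v)\le(x^*,x)\le0,\quad\forall v\in S.$$

Because $S$ is a neighbourhood of $0$ in $Y$, it follows that $(x^*,x)=0$ and $x^*\in Y^\perp$. In particular $x^*$ is non-negative on $P$, and therefore on $K\cap Y^\perp$.

Write an arbitrary $y\in K$ as $v+w$ with $v\in Y$ and $w\in Y^\perp$, and choose $s>0$ with $-sv\in S$. Then

$$\frac{s}{1+s}\,w=\frac{s}{1+s}\,y+\frac1{1+s}(-sv)\in K\cap Y^\perp,$$

so $(x^*,y-x)=(x^*,w)\ge0$. Hence $x\in S_{str}\subseteq Y$. Since also $x\in Y^\perp$, we get $x=0$, and so $0\in S_{str}$.

By Theorem 1, each of (C2), (C3) and (CR) is now equivalent to $S_{str}$ being non-empty and compact, and they imply (C1). Conversely, assume (C1), and let $Q$ be a cube containing $A$ in its interior. By Proposition 11, $T$ has a strong solution on $K\cap Q$. By (C1) it lies in $A$, hence in the interior of $Q$, so it is a strong solution on $K$. Thus $S_{str}$ is a non-empty closed subset of $A$.

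(ii)$\Rightarrow$(iii). Convex sets are contractible.

(iii)$\Rightarrow$(i). Suppose that (i) fails. By Lemma 12 we may assume, after a translation, that $0\in K$ and that there is $y_0\in\overline{\operatorname{cone}K}\setminus\operatorname{cone}K$. The closed half-space $C=\{c:(c,y_0)\le-1\}$ misses $K^+$. No $x\in K\setminus\{0\}$ belongs to $\operatorname{bar}C=\mathbb{R}_+y_0$, so any dense sequence in $C$ satisfies (4). Lemma 4 now gives an upper semicontinuous pseudomonotone operator on $K$ whose values are $C$ and singletons. It satisfies (C2), hence (CR), and it has no strong solution. ■

**Remark 14** *Even for $K=X$, assertion (ii) of Theorem 13 needs both upper semicontinuity and finite dimension. Theorem 5, applied to a circular arc, gives an upper hemicontinuous counterexample on $\mathbb{R}^2$ with compact contractible values. On $X=\ell_2$, let $C$ be a translate of the space of finitely supported sequences which misses $0$. Any dense sequence in $C$ satisfies (4), so Lemma 4 gives an upper semicontinuous counterexample with convex values.*
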